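# Convexification of Learning from Constraints with Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a regularized empirical risk jointly over parameters and constrained labels is a non-convex mixed integer problem. Shcherbatyi and Andres (2016) propose two convex substitutes for its objective: the tightest convex extension, given by a formula of exponential size, and a cheap extension of unknown quality. We correct the formula and place both functions in one sequence of convex extensions. For strongly convex regularizers, the $k$-th member, which couples $k$ labels at a time, is within a factor $1+2\gamma/k$ of the tightest extension at every point. The condition number $\gamma$ does not depend on the number of labels, the dimension or the constraints. The error term is sharp up to a factor of four. For L2 regularization and Lipschitz losses, we also evaluate the tightest extension to accuracy $\epsilon$ by a linear program with $2^{O(1/\epsilon)}$ blocks. This exponent is optimal under the gap exponential time hypothesis.

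## 1 Introduction

The problem considered here has the following data: a set $S$ of $n\ge1$ elements, a non-empty set $Y\subseteq\{0,1\}^S$ of *feasible labelings*, *features* $x_s\in\mathbb R^m$ for $s\in S$, a non-empty convex set $\Theta\subseteq\mathbb R^m$ of *parameters*, a convex *regularizer* $\omega:\Theta\to\mathbb R_0^+$, a constant $C>0$, and a *loss* $l:\mathbb R\times\{0,1\}\to\mathbb R_0^+$ that is convex in its first argument. The task is to find

$$\inf_{(\theta,y)\in\Theta\times Y}\phi(\theta,y),\qquad \phi(\theta,y):=\omega(\theta)+\frac Cn\sum_{s\in S}l(\langle x_s,\theta\rangle,y_s).\tag{1}$$

Depending on $Y$, this models semi-supervised classification, clustering or ranking.

Shcherbatyi and Andres (2016) make the objective convex by extending $\phi$ to $\Theta\times\operatorname{conv}Y$. They offer two ways of doing so:

- Their main theorem expresses the tightest convex extension $\phi^{**}$ as a minimum of convex programs, one for each set of $n+1$ labelings. Computing $\phi^{**}$ is NP-hard.
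- Convexifying the terms $\omega(\theta)+C\,l(\langle x_s,\theta\rangle,y_s)$ one by one and averaging is efficient, but comes without an error bound.

They leave open how to balance tightness against complexity. We answer this question in terms of two constants of the loss.

Let $\bar l(r,t):=(1-t)\,l(r,0)+t\,l(r,1)$, and let $g$ be the right derivative of $l(\cdot,1)-l(\cdot,0)$. We use one or the other of the conditions

$$t(1-t)\,g(r)^2\le\beta\,\bar l(r,t)\qquad\text{for all }r\in\mathbb R,\ t\in[0,1],\tag{2}$$

$$|g(r)|\le\Lambda\qquad\text{for all }r\in\mathbb R.\tag{3}$$

All four losses considered by Shcherbatyi and Andres satisfy (2), including the non-smooth hinge loss and the non-Lipschitz squared hinge loss (Tab. 1).

**Table 1.** Losses and their constants, with $\sigma=2b-1$.

| Loss | $l(r,b)$ | $\beta$ | $\Lambda$ |
|---|---|---|---|
| Squared difference | $(r-b)^2$ | $4$ | $2$ |
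| Logistic | $\ln(1+\exp(-\sigma r))$ | $3/4$ | $1$ |
| Hinge | $\max\{0,1-\sigma r\}$ | $2$ | $2$ |
| Squared hinge | $\max\{0,1-\sigma r\}^2$ | $4$ | none |

### 1.1 Contribution

In Section 3, we define convex extensions $\phi_1\le\dots\le\phi_n$ of $\phi$. The first is the efficient extension of Shcherbatyi and Andres, and the last is $\phi^{**}$. Our main result, Theorem 4, states that

$$\phi_k\ \le\ \phi^{**}\ \le\ \Big(1+\frac{2\gamma}{k}\Big)\phi_k,\qquad \gamma:=\frac{\beta CR^2}{\mu},\tag{4}$$

if $\omega$ is $\mu$-strongly convex and the features have dual norm at most $R$. This holds at every point, for every $Y$ and every $\Theta$, bounded or not.

In Section 4, we show that the error term in (4) is sharp up to a factor of four. We also show that the formula of Shcherbatyi and Andres fails in general, already for a support vector machine with two labels. For L2 regularization and Lipschitz losses, we bound the cost of approximating $\phi^{**}$ from above and, conditionally, from below, with matching exponents. For L1 regularization on a bounded domain, we obtain the rate $\sqrt{\ln(m)/k}$.

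All proofs are in the appendix.

## 2 Related Work

### 2.1 Convex Extensions

The exact description of $\phi^{**}$ in Lemma 2 is standard in disjunctive programming (Ceria and Soares, 1999; Stubbs and Mehrotra, 1999; Tawarmalani and Sahinidis, 2002). The constraints that define $\phi_k$ follow the hierarchy of Sherali and Adams (1990, 2009), whose exactness at level $n$ is classical. Our contribution is the error bound at the intermediate levels.

More recent work gives exact hulls for special structures. Examples are rank-one functions with constrained indicators (Shafiee and Kılınç-Karzan, 2023) and single-observation or rank-one terms of support vector machines with the 0-1 loss (Cepeda et al., 2024; Choi et al., 2025). We know of no earlier dimension-free rate of convergence to the hull of the whole objective (1).

The idea of conditioning on randomly chosen variables while tracking a potential is taken from correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). That method bounds average covariances by $O(k^{-1/2})$, which is optimal (Jain et al., 2019). A rate of $1/k$ is known for satisfiable dense constraint satisfaction problems (Manurangsi and Raghavendra, 2017). We obtain $1/k$ by using the regularizer as the potential. Every increase of this potential is then charged to the objective.

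### 2.2 Regularized Empirical Risk Minimization with Constrained Labels

Methods for (1) and its variants include a minimax relaxation (Li et al., 2013), a discrete-continuous ADMM (Laude et al., 2018), and branch-and-cut with semidefinite bounds (Piccialli et al., 2023).

For fixed labels, strong convexity yields generalization bounds of order $1/k$ from $k$ samples (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009), and self-bounding losses yield relative bounds (Srebro et al., 2010). Our comparison of in-sample and out-of-sample losses, and condition (2), are modeled on these arguments. Combined with exhaustive sampling (Arora et al., 1999), they suggest a way of finding good feasible solutions of (1). They do not give (4), because the parameters in our relaxation need not minimize any risk, and its local distributions need not come from a distribution on $Y$.

The recursion in our proof is of the kind known from the method of Frank and Wolfe (1956). Section 4.2 uses subspace enumeration (see Arora et al., 2010), and its lower bound is derived from sparse maximum cut, as in Jain et al. (2019).

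## 3 Tightest Convex Extensions

This section describes $\phi^{**}$ exactly in Lemma 2, and to any prescribed accuracy in Theorem 4.

**Definition 1** (Tawarmalani and Sahinidis, 2002). A *convex extension* of $\phi$ is a convex function on $\Theta\times\operatorname{conv}Y$ that agrees with $\phi$ on $\Theta\times Y$. The pointwise largest one is called *tightest* and is denoted by $\phi^{**}$.

**Lemma 2.** Every $\phi:\Theta\times Y\to\mathbb R_0^+$ that is convex in its first argument has a tightest convex extension, namely

$$\phi^{**}(\theta,y)=\inf\Big\{\sum_{z\in Y}\lambda_z\,\phi(\theta_z,z)\ \Big|\ \lambda_z\ge0,\ \theta_z\in\Theta,\ \sum_{z\in Y}\lambda_z\,(1,\theta_z,z)=(1,\theta,y)\Big\}.\tag{5}$$

The infimum is unchanged if at most $n+m+1$ coefficients are allowed to be positive.

The main theorem of Shcherbatyi and Andres asserts (5) with $n+1$ coefficients. This is correct for $n=1$, the only case on which their efficient extensions rely. In general, $n+m+1$ cannot be lowered (Proposition 7).

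We now replace complete labelings by partial ones. A *partial labeling* is a map $p:T_p\to\{0,1\}$ with $T_p\subseteq S$, and $|p|:=|T_p|$. For $s\notin T_p$, we write $p^{sb}$ for the extension of $p$ that gives $s$ the label $b$.

**Definition 3.** Let $1\le k\le n$. A *$k$-splitting* of $(\theta,y)\in\Theta\times\operatorname{conv}Y$ consists of $\lambda_p\ge0$ and $\theta_p\in\Theta$ for all $|p|\le k$, subject to three conditions.

1. For all $|p|<k$ and $s\notin T_p$,
$$\lambda_p\,(1,\theta_p)=\lambda_{p^{s0}}\,(1,\theta_{p^{s0}})+\lambda_{p^{s1}}\,(1,\theta_{p^{s1}}).\tag{6}$$
2. For all $|p|<k$ with $\lambda_p>0$, the vector $y_p$ lies in $\operatorname{conv}Y$, where $y_{p,s}:=p_s$ for $s\in T_p$ and $y_{p,s}:=\lambda_{p^{s1}}/\lambda_p$ otherwise.
3. $(\lambda_\emptyset,\theta_\emptyset,y_\emptyset)=(1,\theta,y)$.

Its *cost* is

$$\binom nk^{-1}\sum_{|p|=k}\lambda_p\Big(\omega(\theta_p)+\frac Ck\sum_{s\in T_p}l(\langle x_s,\theta_p\rangle,p_s)\Big).\tag{7}$$

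We define $\phi_k(\theta,y)$ as the infimum of the cost over all $k$-splittings of $(\theta,y)$.

Fix any norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. For $\mu>0$, the regularizer is *$\mu$-strongly convex* if, for all $\theta^0,\theta^1\in\Theta$ and $t\in[0,1]$,

$$(1-t)\,\omega(\theta^0)+t\,\omega(\theta^1)-\omega\big((1-t)\theta^0+t\theta^1\big)\ \ge\ \tfrac\mu2\,t(1-t)\,\|\theta^1-\theta^0\|^2 .$$

**Theorem 4.** For every instance of (1) and every $1\le k\le n$, the following hold on all of $\Theta\times\operatorname{conv}Y$.

**(a)** The function $\phi_k$ is a convex extension of $\phi$, and $\phi_1\le\dots\le\phi_n=\phi^{**}$.

**(b)** If $\omega$ is $\mu$-strongly convex, (2) holds, and $\|x_s\|_*\le R$ for all $s$, then

$$\phi^{**}(\theta,y)\le\Big(1+\frac{2\gamma}k\Big)\,\phi_k(\theta,y),\qquad\gamma=\frac{\beta CR^2}\mu .$$

**(c)** If $\omega$ is $\mu$-strongly convex and (3) holds, then

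$$\phi^{**}(\theta,y)\le\phi_k(\theta,y)+2\kappa(y)\Big(\frac1k-\frac1n\Big),\qquad \kappa(y):=\frac{C^2\Lambda^2}{\mu n}\sum_{s\in S}y_s(1-y_s)\,\|x_s\|_*^2 .$$

We note the following:

- A 1-splitting chooses, separately for each $s$, a representation $\theta=(1-y_s)\theta^0+y_s\theta^1$. Hence $\phi_1$ is the efficient extension of Shcherbatyi and Andres. By (b), it is within a factor $1+2\gamma$ of $\phi^{**}$.
- The error in (c) vanishes for $k=n$, which recovers the exact characterization. It also tends to zero as $y$ approaches a labeling.
- Neither bound involves the description of $Y$ or the size of $\Theta$.
- Unlike Lemma 2, the theorem uses the additive form (1) of $\phi$.

## 4 Efficient Convex Extensions

In the variables $\lambda_p$ and $\lambda_p\theta_p$, Definition 3 is a single convex program, jointly in $(\theta,y)$. It has $\sum_{j\le k}2^j\binom nj\le(2\mathrm en/k)^k$ blocks, each with one copy of the constraints of $\Theta$ and at most one copy of those of $\operatorname{conv}Y$.

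**Corollary 5.** Assume the hypotheses of Theorem 4(b) with $\gamma>0$, and let $\epsilon>0$ be such that $k:=\lceil2\gamma/\epsilon\rceil\le n$. Then $\phi_k\le\phi^{**}\le(1+\epsilon)\phi_k$. Moreover, every $k$-splitting of cost $F$ contains a parameter $\theta_p$ with

$$\min_{z\in Y}\phi(\theta_p,z)\le(1+\epsilon)F .$$

For fixed $\gamma$ and $\epsilon$, the program has polynomial size whenever $\Theta$ and $\operatorname{conv}Y$ have descriptions of polynomial size. For $\operatorname{conv}Y$, this is the case for partially fixed labels, for a cardinality constraint, and for the assignment of one class to each object. Minimizing $\phi_k$ gives a lower bound on (1). Linear optimization over $Y$ then gives a feasible solution that this bound certifies.

For clustering and ranking, linear optimization over $Y$ is itself NP-hard. There, one can replace $\operatorname{conv}Y$ in Definition 3 by a polytope $P$ with $\operatorname{conv}Y\subseteq P\subseteq[0,1]^S$. Let $\bar\phi$ denote (1) with $\bar l$ in place of $l$, so that $\bar\phi$ is affine in $y$. Lemma 11 in the appendix still yields $(\theta_p,y_p)\in\Theta\times P$ with $\bar\phi(\theta_p,y_p)\le(1+\epsilon)F$. What remains is the integrality gap of $P$ at fixed parameters.

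### 4.1 Instructive Examples

Our first example shows that the constant 2 in Theorem 4(b) and (c) cannot be replaced by any number below $1/2$. We write $e_s$ for the unit vectors and $\mathbf 1$ for the vector of ones.

**Proposition 6.** Let $Y=\{0,1\}^S$ and $x_s=e_s$, and evaluate all functions at $(0,\frac12\mathbf 1)$.

**(a)** For $\Theta=\mathbb R^S$, $\omega=\frac12\|\cdot\|_2^2$ and the squared hinge loss, $\gamma=4C$ and
$$\frac{\phi^{**}}{\phi_k}=\frac{1+\gamma/(2k)}{1+\gamma/(2n)} .$$

**(b)** For the same $\Theta$ and $\omega$, the hinge loss and $C\le1$, we have $\kappa=C^2$ and $\phi^{**}-\phi_k=\frac\kappa2\big(\frac1k-\frac1n\big)$.

**(c)** For the Euclidean unit ball $\Theta$, $\omega=0$ and the hinge loss, $\phi_k=C(1-k^{-1/2})$.

By (c), the rate $1/k$ fails without strong convexity.

Our second example concerns the number of labelings in (5).

**Proposition 7.** **(a)** Let $n=m=C=2$, $Y=\{0,1\}^2$, $\Theta=\{\theta:\|\theta\|_1\le1\}$, $x_s=e_s$ and $\omega=\frac12\|\cdot\|_2^2$, with the hinge loss. At $\theta=(\frac12,0)$ and $y=(\frac12,\frac12)$, we have $\phi^{**}\le\frac32$. With at most $n+1$ positive coefficients, the infimum in (5) is at least $\frac{13}8$.

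**(b)** Whenever $n+m+1\le2^n$, the number $n+m+1$ in Lemma 2 is best possible.

### 4.2 L2 Regularization

For $\omega=\frac12\|\cdot\|_2^2$ and $\|x_s\|_2\le1$, the factor in (4) is $1+3C/(2k)$ for the logistic loss, $1+4C/k$ for the hinge loss and $1+8C/k$ for the squared hinge loss.

If one needs only values of $\phi^{**}$, and not a convex extension, the number of blocks can be made independent of $n$.

**Theorem 8.** Let $\Theta=\mathbb R^m$ and $\omega=\frac\mu2\|\cdot\|_2^2$. Let $l(\cdot,0)$ and $l(\cdot,1)$ be $L$-Lipschitz, and let $\frac1n\sum_s\|x_s\|_2^2\le R^2$, where $\mu,L,R>0$. For every integer $k\ge1$, there is an explicit set $H\subset\mathbb R^m$ with $|H|\le\mathrm e^{11k}$ such that, for all $Y$, $\theta$ and $y\in\operatorname{conv}Y$, the value

$$\psi(\theta,y):=\min\Big\{\sum_{h\in H}\lambda_h\,\bar\phi(\theta+h,y_h)\ \Big|\ \lambda_h\ge0,\ y_h\in\operatorname{conv}Y,\ \sum_{h\in H}\lambda_h\,(1,h,y_h)=(1,0,y)\Big\}\tag{8}$$

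satisfies

$$\phi^{**}(\theta,y)\le\psi(\theta,y)\le\phi^{**}(\theta,y)+\frac{2C^2L^2R^2}{\mu k}.$$

Problem (8) is a linear program in $\lambda_h$ and $\lambda_hy_h$. The set $H$ is obtained from one eigendecomposition. For fixed $C^2L^2R^2/\mu$, accuracy $\epsilon$ thus takes $2^{O(1/\epsilon)}$ blocks, in any dimension.

This exponent is optimal under the *gap exponential time hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). The hypothesis concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that, for some $\eta>0$, no algorithm running in time $2^{o(N)}$ distinguishes satisfiable formulas from those in which every assignment violates an $\eta$-fraction of the clauses.

**Theorem 9.** Under Gap-ETH, no algorithm approximates $\phi^{**}(0,\frac12\mathbf 1)$ within an additive error $\epsilon$, or within a factor $1+\epsilon$, in time $2^{o(1/\epsilon)}$ times a polynomial in the input size. This holds even for $Y=\{0,1\}^S$, $\Theta=\mathbb R^m$, $\omega=\frac12\|\cdot\|_2^2$, the hinge loss, $C=1$ and $\|x_s\|_2\le1$.

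### 4.3 L1 Regularization

The regularizer $\|\cdot\|_1$ is not strongly convex. Like Shcherbatyi and Andres, we treat it on a bounded domain. For solving (1), this is no restriction, since any feasible value $W$ allows us to impose $\|\theta\|_1\le W$.

**Corollary 10.** Let $\omega$ be any convex regularizer, and assume (2). If $\|x_s\|_*\le R$ for all $s$, and some $\chi:\Theta\to[0,D^2]$ is 1-strongly convex, then

$$\sqrt{\phi^{**}}\le\sqrt{\phi_k}+RD\sqrt{2\beta C/k}.$$

In particular, if $m\ge8$, $\|\theta\|_1\le W$ on $\Theta$, and $\|x_s\|_\infty\le X$ for all $s$, then

$$\sqrt{\phi^{**}}\le\sqrt{\phi_k}+\mathrm eWX\sqrt{\beta C\ln(m)/k}.$$

By Proposition 6(c), the order $k^{-1/2}$ in the first bound cannot be improved.

## 5 Conclusion

For strongly convex regularizers and all losses in Tab. 1, coupling $\lceil2\gamma/\epsilon\rceil$ labels at a time yields a convex extension within a factor $1+\epsilon$ of the tightest one. This holds for any number of labels, any dimension and any constraints. The best constant in Theorem 4 lies between $1/2$ and $2$ and remains to be determined. It is also open whether the size $2^{O(1/\epsilon)}$ in Theorem 8 can be attained, for all these losses, by a program that is jointly convex in $(\theta,y)$.

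## Appendix A. Proofs

### A.1 The Constants in Table 1

For all real $a$ and $c$,

$$(1-t)a^2+tc^2-t(1-t)(a+c)^2=\big((1-t)a-tc\big)^2\ge0 .$$

For the squared difference, take $a=r$ and $c=1-r$. For the squared hinge loss, take $a=\max\{0,1+r\}$ and $c=\max\{0,1-r\}$. In both cases $g=-2(a+c)$, which gives $\beta=4$. In the first case, $g=-2$.

For the other two losses, use $\bar l(r,t)\ge t(1-t)\big(l(r,0)+l(r,1)\big)$. The hinge loss has $l(r,0)+l(r,1)\ge2$ and $|g|\le2$. The logistic loss has $l(r,0)+l(r,1)\ge\ln4>4/3$ and $g=-1$. ∎

### A.2 Proof of Lemma 2

The cone $\{(\lambda,\lambda\theta):\lambda\ge0,\ \theta\in\Theta\}$ is convex. For convex $f:\Theta\to\mathbb R$, the perspective $(\lambda,\lambda\theta)\mapsto\lambda f(\theta)$ is positively homogeneous and subadditive on this cone, hence convex. So (5) is jointly convex in $(\theta,y)$ and the variables $(\lambda_z,\lambda_z\theta_z)$. Its value is therefore convex in $(\theta,y)$. It is finite and non-negative.

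Each $y\in Y$ is a vertex of the cube, so at such a point the constraints force $\lambda_y=1$ and $\theta_y=\theta$. Thus (5) defines a convex extension. By Jensen's inequality, it dominates every other one.

For fixed $\theta_z$, (5) is a linear program in $\lambda\ge0$ with $n+m+1$ equations and a bounded feasible set. If it is feasible, it has an optimal solution with at most $n+m+1$ positive entries. ∎

### A.3 Averages over a Splitting

Fix a $k$-splitting of $(\theta,y)$. Terms with $\lambda_p=0$ are omitted from all sums.

Let $T_p\subseteq T$ and $|T|\le k$. Iterating (6) shows that $\lambda_p(1,\theta_p)$ is the sum of $\lambda_{p'}(1,\theta_{p'})$ over all extensions $p'$ of $p$ to $T$. In particular, $\lambda$ is a probability distribution on $\{0,1\}^T$. For $|T|<k$, we obtain

$$\sum_{p\in\{0,1\}^T}\lambda_p\,(\theta_p,y_p)=(\theta,y).\tag{9}$$

Indeed, $\sum_p\lambda_py_{p,s}$ is the total weight of the labelings of $T\cup\{s\}$ that give $s$ the label 1, and this weight is $\lambda_{\emptyset^{s1}}=y_s$.

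Let $\mathbb E_j$ denote the expectation over partial labelings $p$ with $|p|=j$, drawn with probability $\lambda_p/\binom nj$. Put $A_0:=0$ and

$$\begin{aligned}
\Omega_j&:=\mathbb E_j\,\omega(\theta_p) &&(0\le j\le k),\\
A_j&:=\mathbb E_j\,\frac Cj\sum_{s\in T_p}l(\langle x_s,\theta_p\rangle,p_s)&&(1\le j\le k),\\
B_j&:=\mathbb E_j\,\frac C{n-j}\sum_{s\notin T_p}\bar l(\langle x_s,\theta_p\rangle,y_{p,s})&&(0\le j<k).
\end{aligned}$$

Thus $A_j$ is an in-sample loss and $B_j$ an out-of-sample loss. The cost (7) is $F=\Omega_k+A_k$. For $j<k$, let

$$U_j:=\mathbb E_j\,\bar\phi(\theta_p,y_p)=\Omega_j+\frac jnA_j+\frac{n-j}nB_j .\tag{10}$$

For $1\le j\le k$, define the *$j$-th step* as the following experiment. Draw $p$ as in $\mathbb E_{j-1}$. Draw $s$ uniformly from $S\setminus T_p$. Let $b=1$ with probability $y_{p,s}$ and $b=0$ otherwise. Put $p':=p^{sb}$.

The probability of the pair $(p',s)$ is

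$$\frac{\lambda_{p'}}{\binom n{j-1}(n-j+1)}=\frac1j\cdot\frac{\lambda_{p'}}{\binom nj}.$$

So $p'$ is distributed as in $\mathbb E_j$, and given $p'$, the element $s$ is uniform in $T_{p'}$. By (6), the mean of $\theta_{p'}$ given $(p,s)$ is $\theta_p$. Jensen's inequality yields

$$\Omega_{j-1}\le\Omega_j,\qquad A_{j-1}\le A_j .\tag{11}$$

For the second inequality with $j\ge2$, apply Jensen's inequality to the loss of a uniformly random $s'\in T_p$, and note that, given $p'$, this element is uniform in $T_{p'}$. For $j=1$, use $l\ge0$.

### A.4 Proof of Theorem 4(a)

The vector $\lambda_py_p$ is linear in $\lambda$, and it is zero if $\lambda_p=0$. Condition 2 of Definition 3 says that $(\lambda_p,\lambda_py_p)$ lies in the cone over $\operatorname{conv}Y$. Hence $\phi_k$ is convex, by the argument in A.2.

For $k\ge2$, deleting the last level of a $k$-splitting leaves a $(k-1)$-splitting. By (11), this does not increase the cost. So $\phi_{k-1}\le\phi_k$.

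Next we show $\phi_n=\phi^{**}$. A feasible solution of (5) defines an $n$-splitting of the same cost: let $\lambda_p(1,\theta_p)$ be the sum of $\lambda_z(1,\theta_z)$ over all $z\in Y$ that extend $p$, with $\theta_p\in\Theta$ arbitrary if $\lambda_p=0$. The vector $y_p$ is then a weighted mean of these $z$.

Conversely, consider an $n$-splitting and $z\in\{0,1\}^S$ with $\lambda_z>0$. Let $p$ be the restriction of $z$ to $S\setminus\{s\}$ for some $s$. The point $y_p$ lies on the edge of the cube between $p^{s0}$ and $p^{s1}$. Its only representation as a convex combination of vertices of the cube gives $z$ the weight $\lambda_z/\lambda_p>0$. Since $y_p\in\operatorname{conv}Y$, we have $z\in Y$. The last level of the splitting is therefore feasible in (5), with the same cost.

Finally, $\phi_1=\phi$ on $\Theta\times Y$, because for $y\in Y$ condition (6) forces $\theta_p=\theta$ whenever $\lambda_p>0$. As $\phi_1\le\phi_k\le\phi^{**}$, every $\phi_k$ is finite and extends $\phi$. ∎

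### A.5 Proof of Theorem 4(b), (c) and Corollary 5

**Lemma 11.** Let $\omega$ be $\mu$-strongly convex. For a $k$-splitting of $(\theta,y)$ of cost $F$, let $U:=\min_{0\le j<k}U_j$.

(i) Under the hypotheses of Theorem 4(b), $U\le(1+2\gamma/k)F$.

(ii) Under the hypotheses of Theorem 4(c), and for $k<n$, $U\le F+2\kappa(y)(1/k-1/n)$.

Neither statement uses the condition $y_p\in\operatorname{conv}Y$.

*Proof.* **One split.** Fix $p$ with $|p|<k$ and $\lambda_p>0$, and fix $s\notin T_p$. Write $t=y_{p,s}$, $\theta^b=\theta_{p^{sb}}$, $r=\langle x_s,\theta_p\rangle$ and $r^b=\langle x_s,\theta^b\rangle$. By (6), $\theta_p=(1-t)\theta^0+t\theta^1$. Define

$$\begin{aligned}
v&:=(1-t)\,\omega(\theta^0)+t\,\omega(\theta^1)-\omega(\theta_p),\\
d&:=C\big(\bar l(r,t)-(1-t)\,l(r^0,0)-t\,l(r^1,1)\big),\\
q&:=C^2\,\|x_s\|_*^2\;t(1-t)\,g(r)^2/\mu .
\end{aligned}$$

We have $r^0-r=-t(r^1-r^0)$ and $r^1-r=(1-t)(r^1-r^0)$. The right derivatives of $l(\cdot,0)$ and $l(\cdot,1)$ at $r$ are subgradients. Hence

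$$d\le-C\,t(1-t)\,g(r)\,(r^1-r^0)\le C\,t(1-t)\,|g(r)|\,\|x_s\|_*\,\|\theta^1-\theta^0\|\le\sqrt{2qv},$$

where the last inequality is strong convexity.

**Averaging.** Take expectations over the $j$-th step. The mean of $v$ is $\Omega_j-\Omega_{j-1}$. The mean of $d$ is $d_j:=B_{j-1}-A_j$. Let $Q_j$ be the mean of $q$. By the Cauchy–Schwarz inequality,

$$d_j\le\sqrt{2Q_j\,(\Omega_j-\Omega_{j-1})}.\tag{12}$$

In case (i), condition (2) gives

$$Q_j\le\gamma B_{j-1}=\gamma\,(A_j+d_j).\tag{13}$$

In case (ii), note that $s$ is uniform in $S$. Given $T_p$ and $s$, the mean of $t$ is $y_s$, by (9). Since $t(1-t)$ is concave, condition (3) gives

$$Q_j\le\kappa(y).\tag{14}$$

**The recursion.** We may assume $U>F$. For $0\le j\le k$, put $u_j:=U-A_k-\Omega_j$. By (11) and non-negativity,

$$U\ge u_0\ge\dots\ge u_k=U-F>0,\qquad u_{j-1}-u_j=\Omega_j-\Omega_{j-1}.$$

For $1\le j\le k$, let $\rho_j:=(n-j+1)/n\in(0,1]$. By (10) and (11),

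$$U\le U_{j-1}=\Omega_{j-1}+(1-\rho_j)A_{j-1}+\rho_j(A_j+d_j)\le\Omega_{j-1}+A_k+\rho_jd_j .$$

Therefore

$$0<u_{j-1}\le\rho_jd_j .\tag{15}$$

**Case (i).** The function $a\mapsto a^2/(A_j+a)$ increases for $a>0$. Also, $d_j\ge u_{j-1}$ by (15), and $A_j+u_{j-1}\le U$ by (11). With (12) and (13),

$$2\gamma\,(u_{j-1}-u_j)\ge\frac{d_j^2}{A_j+d_j}\ge\frac{u_{j-1}^2}{A_j+u_{j-1}}\ge\frac{u_{j-1}\,u_j}{U}.$$

So $\gamma>0$ and $1/u_j-1/u_{j-1}\ge1/(2\gamma U)$. Summing over $j$ and using $u_0\le U$ gives

$$\frac1{U-F}\ge\frac1U\Big(1+\frac k{2\gamma}\Big).$$

This rearranges to $U\le(1+2\gamma/k)F$.

**Case (ii).** Write $\kappa=\kappa(y)$. By (12), (14) and (15), $u_{j-1}^2\le2\kappa\rho_j^2(u_{j-1}-u_j)$. So $\kappa>0$, and $w_j:=u_j/(2\kappa)$ satisfies

$$w_j\le w_{j-1}-\frac{w_{j-1}^2}{\rho_j^2}\le\Big(1-\frac2{(j+1)\rho_j}\Big)w_{j-1}+\frac1{(j+1)^2}.\tag{16}$$

The second inequality is $\big(w_{j-1}/\rho_j-1/(j+1)\big)^2\ge0$. Since $n\ge j+1$, we have $\rho_j\ge2/(j+1)$. The coefficient of $w_{j-1}$ on the right of (16) is thus non-negative.

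We show $w_j\le1/j-1/n$ by induction. For $j=1$, (16) gives $w_1\le1/4\le1-1/n$. For $j\ge2$, the induction hypothesis reads $w_{j-1}\le\frac1{j-1}-\frac1n=\frac{\rho_j}{j-1}$. Hence

$$w_j\le\frac1{j-1}-\frac1n-\frac2{j^2-1}+\frac1{(j+1)^2}=\frac1{j+1}+\frac1{(j+1)^2}-\frac1n\le\frac1j-\frac1n .$$

The case $j=k$ is the claim. ∎

We now deduce Theorem 4. The function $\bar\phi(\theta,\cdot)$ is affine and agrees with the convex function $\phi^{**}(\theta,\cdot)$ on $Y$. So $\phi^{**}\le\bar\phi$ on $\Theta\times\operatorname{conv}Y$. By (9) and Jensen's inequality, for every $j<k$,

$$\phi^{**}(\theta,y)\le\mathbb E_j\,\phi^{**}(\theta_p,y_p)\le U_j .$$

Apply Lemma 11 and take the infimum over all $k$-splittings. This proves (b), and it proves (c) for $k<n$. For $k=n$, (c) follows from (a).

The first claim of Corollary 5 is immediate. For the second, some $p$ satisfies $\bar\phi(\theta_p,y_p)\le U\le(1+\epsilon)F$. The affine function $\bar\phi(\theta_p,\cdot)$ attains its minimum over $\operatorname{conv}Y$ at a point of $Y$. ∎

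### A.6 Proof of Proposition 6

Write $l(r,b)=\ell((2b-1)r)$. For $a\in\mathbb R$, consider

$$\lambda_p=2^{-|p|},\qquad\theta_p=a\sum_{s\in T_p}(2p_s-1)\,e_s .$$

This is a $k$-splitting of $(0,\frac12\mathbf 1)$ whenever all $\theta_p$ lie in $\Theta$.

In (a) and (b), its cost is $f(a):=\frac k2a^2+C\ell(a)$. Conversely, in any $k$-splitting, each bracket in (7) is at least $\frac1k\sum_{s\in T_p}f\big((2p_s-1)\theta_{p,s}\big)$. So $\phi_k=\min f$. This minimum is $C/(1+2C/k)$ in (a) and $C-C^2/(2k)$ in (b). Now use $\phi^{**}=\phi_n$.

In (c), each bracket is at least $C\big(1-\frac1k\sum_{s\in T_p}|\theta_{p,s}|\big)\ge C(1-k^{-1/2})$. The choice $a=k^{-1/2}$ attains this value. ∎

### A.7 Proof of Proposition 7

(a) Write $\sigma=2z-\mathbf 1$ for $z\in Y$. For $\theta'\in\Theta$, we have $\phi(\theta',z)=\frac12\|\theta'\|_2^2+2-\langle\sigma,\theta'\rangle$.

Give each labeling the weight $\frac14$, and choose $\theta_{11}=\theta_{10}=(1,0)$, $\theta_{01}=(0,1)$ and $\theta_{00}=(0,-1)$. This is feasible in (5), and all four values of $\phi$ equal $\frac32$.

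Every feasible $\lambda$ has $\lambda_{00}=\lambda_{11}$ and $\lambda_{01}=\lambda_{10}$. If at most three coefficients are positive, then $\lambda$ gives weight $\frac12$ to each of two sign vectors $\pm\sigma$, where $\sigma_1=1$. Their parameters satisfy $\theta^++\theta^-=2\theta$, so

$$\tfrac12\langle\sigma,\theta^+-\theta^-\rangle=\langle\sigma,\theta^+\rangle-\langle\sigma,\theta\rangle\le\tfrac12 .$$

By convexity of $\omega$, the objective is at least $\frac18+2-\frac12=\frac{13}8$.

(b) Let $\Theta=\mathbb R^m$. Let $Y$ consist of $0$, the $n$ unit vectors and $m$ further labelings. Let $\tau:Y\to\mathbb R^m$ send these $m$ labelings to the $m$ unit vectors, and all others to $0$. The points $(\tau(z),z)$ are the vertices of a simplex of dimension $n+m$. Let $(\theta,y)$ be its barycenter, and let $\phi(\theta',z):=\|\theta'-\tau(z)\|_2$. Then $\phi^{**}(\theta,y)=0$.

The objective in (5) is at least $\|\theta-\sum_z\lambda_z\tau(z)\|_2$. If some $\lambda_z$ is zero, this is at least the distance from the barycenter to the boundary of the simplex, which is positive. ∎

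### A.8 Proof of Theorem 8

The inequality $\phi^{**}\le\psi$ follows from $\phi^{**}\le\bar\phi$ and convexity of $\phi^{**}$.

For the other inequality, measure features in units of $R$, parameters in units of $CLR/\mu$, and objective values in units of $C^2L^2R^2/\mu$. After rescaling the loss accordingly, we may assume $C=L=R=\mu=1$.

**The set $H$.** Choose orthonormal coordinates in which $\Sigma:=\frac1n\sum_sx_sx_s^T$ is diagonal, with entries $\nu_i\ge0$. Then $\sum_i\nu_i\le1$. For every $\xi\in\mathbb R^m$,

$$\frac1n\sum_s|\langle x_s,\xi\rangle|\le\|\xi\|_\Sigma:=\Big(\sum_i\nu_i\xi_i^2\Big)^{1/2}.\tag{17}$$

Let $I:=\{i:\nu_i\ge1/k\}$, so that $|I|\le k$. For $i\in I$, let $\delta_i:=(k^3\nu_i)^{-1/2}$. Then

$$\sum_{i\in I}\delta_i^2\le\frac1k,\qquad\sum_{i\in I}\nu_i\delta_i^2\le\frac1{k^2},\qquad\sum_{i\in I}\frac{\delta_i^2}{\nu_i}\le1 .\tag{18}$$

With $N(h):=\big(\sum_{i\in I}h_i^2/\nu_i\big)^{1/2}$, define

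$$H:=\{h\in\mathbb R^m:\ h_i\in\delta_i\mathbb Z\text{ for }i\in I,\ \ h_i=0\text{ for }i\notin I,\ \ N(h)\le3\}.$$

For $h_i=\delta_ia_i$, the last condition reads $\sum_{i\in I}\big(a_i/(k\nu_i)\big)^2\le9k$. Therefore

$$|H|\le\mathrm e^{9k}\prod_{i\in I}\sum_{a\in\mathbb Z}\mathrm e^{-(a/(k\nu_i))^2}\le\mathrm e^{9k}\prod_{i\in I}\big(1+\sqrt\pi\,k\nu_i\big)\le\mathrm e^{11k}.$$

**Localization.** Fix a distribution $\lambda$ on $Y$ with mean $y$. Over its support, minimize $\sum_z\lambda_z\phi(\theta+h_z,z)$ subject to $\sum_z\lambda_zh_z=0$. A minimizer exists by coercivity. Let $V$ be the minimum.

By the optimality conditions, one vector is a subgradient of $\phi(\cdot,z)$ at $\theta+h_z$ for every $z$ in the support. So there are $\alpha_{z,s}\in[-1,1]$ such that $h_z+\frac1n\sum_s\alpha_{z,s}x_s$ does not depend on $z$. Subtracting the mean over $z$ gives $h_z=\frac1n\sum_s\alpha'_{z,s}x_s$ with $|\alpha'_{z,s}|\le2$.

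By (17), $\langle h_z,\xi\rangle\le2\|\xi\|_\Sigma$ for all $\xi$. Taking $\xi_i=h_{z,i}/\nu_i$ on $I$ and $\xi_i=0$ elsewhere yields $N(h_z)\le2$.

**Rounding.** Draw $z$ from $\lambda$ and put $h=h_z$. Let $h^\perp$ be the part of $h$ outside $I$. Obtain $\tilde h$ by deleting $h^\perp$ and rounding each $h_i$, $i\in I$, randomly and without bias to an adjacent multiple of $\delta_i$.

Then $\mathbb E\tilde h=0$. By (18), $N(\tilde h)\le2+1$, so $\tilde h\in H$. The rounding of $h_i$ has variance at most $\delta_i^2/4$. Hence the expected regularizer changes by

$$\tfrac12\mathbb E\|\tilde h\|_2^2-\tfrac12\mathbb E\|h\|_2^2\le\frac1{8k}-\tfrac12\mathbb E\|h^\perp\|_2^2 .$$

By (17) and (18), the expected loss increases by at most

$$\mathbb E\|\tilde h-h\|_\Sigma\le\frac1k+\frac{\mathbb E\|h^\perp\|_2}{\sqrt k}.$$

Since $a/\sqrt k-a^2/2\le1/(2k)$ for all $a$, we obtain $\mathbb E\,\phi(\theta+\tilde h,z)\le V+2/k$.

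Assign to each element of $H$ its probability under $\tilde h$ and the corresponding conditional mean of $z$. This is feasible in (8). As $\bar\phi$ is affine in $y$, its objective value is $\mathbb E\,\phi(\theta+\tilde h,z)$. So $\psi(\theta,y)\le V+2/k$. By (5), the infimum of $V$ over $\lambda$ is $\phi^{**}(\theta,y)$. ∎

### A.9 Proof of Theorem 9

We use the following standard consequence of Gap-ETH and the linear-size L-reductions of Papadimitriou and Yannakakis (1991). There are constants $\Delta\in\mathbb N$ and $\eta'>0$ such that the maximum cut of graphs with $n$ vertices and degree at most $\Delta$ cannot be approximated within an additive error $\eta'n$ in time $2^{o(n)}$.

Given such a graph on $S$, orient its edges arbitrarily. Let $x_s$ be the signed incidence vector of the vertex $s$, divided by $\Delta$. Then $\|x_s\|_2\le1$. For $y\in\{0,1\}^S$, put $\zeta:=\frac1n\sum_s(2y_s-1)x_s$. Then $\|\zeta\|_2\le1$ and $\|\zeta\|_2^2=4\operatorname{cut}(y)/(\Delta n)^2$. Moreover,

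$$\phi(\theta,y)\ge\tfrac12\|\theta\|_2^2+1-\langle\zeta,\theta\rangle\ge1-\tfrac12\|\zeta\|_2^2 .$$

Equality holds at $\theta=\zeta$, because $|\langle x_s,\zeta\rangle|\le1$ for all $s$.

Since $\phi(-\theta,\mathbf 1-y)=\phi(\theta,y)$, the point $(0,\frac12\mathbf 1)$ is the midpoint of two minimizers of $\phi$. By (5),

$$\phi^{**}(0,\tfrac12\mathbf 1)=\min\phi=1-\frac{2\max_y\operatorname{cut}(y)}{(\Delta n)^2}\in[\tfrac12,1].$$

For $\epsilon=2\eta'/(\Delta^2n)$, an approximation of either kind determines the maximum cut within $\eta'n$. The assumed running time would be $2^{o(n)}$. ∎

### A.10 Proof of Corollary 10

For $\mu>0$, replace $\omega$ by the $\mu$-strongly convex function $\omega+\mu\chi$. This does not decrease $\phi^{**}$, and it increases $\phi_k$ by at most $\mu D^2$. With $a:=2\beta CR^2/k$, Theorem 4(b) gives

$$\phi^{**}\le\inf_{\mu>0}\Big(1+\frac a\mu\Big)\big(\phi_k+\mu D^2\big)=\big(\sqrt{\phi_k}+D\sqrt a\big)^2 .$$

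For $1<\alpha\le2$, the function $\chi=\|\cdot\|_\alpha^2/(2(\alpha-1))$ is 1-strongly convex with respect to $\|\cdot\|_\alpha$ (Ball et al., 1994). Choose $\alpha$ with dual exponent $\ln m\ge2$. Then $1/(\alpha-1)\le\ln m$, $\|\theta\|_\alpha\le W$ and $\|x_s\|_{\ln m}\le\mathrm eX$. The second claim follows with $D^2=\frac12W^2\ln m$ and $R=\mathrm eX$. ∎

## References

- S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
- S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
- B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
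- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.
- V. Cepeda, A. Gómez and S. Han. Robust support vector machines via conic optimization. arXiv:2402.01797, 2024.
- S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Math. Program.* 86, 1999.
- S. Choi, V. Cepeda, A. Gómez and S. Han. Rank-one convexification for quadratic optimization problems with step function penalties. arXiv:2504.16330, 2025.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC* TR16-128, 2016.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Q.* 3, 1956.
- V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
- E. Laude et al. Discrete-continuous ADMM for transductive inference in higher-order MRFs. *CVPR*, 2018.
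- Y.-F. Li, I. Tsang, J. Kwok and Z.-H. Zhou. Convex and scalable weakly labeled SVMs. *JMLR* 14, 2013.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
- V. Piccialli, J. Schwiddessen and A. Sudoso. Optimization meets machine learning: an exact algorithm for semi-supervised support vector machines. arXiv:2312.09789, 2023.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- S. Shafiee and F. Kılınç-Karzan. Constrained optimization of rank-one functions with indicator variables. arXiv:2303.18158, 2023.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- I. Shcherbatyi and B. Andres. Convexification of learning from constraints. arXiv:1602.06746, 2016.
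- H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.
- H. Sherali and W. Adams. A reformulation-linearization technique (RLT) for semi-infinite and convex programs under mixed 0-1 and general discrete restrictions. *Discrete Appl. Math.* 157, 2009.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
- R. Stubbs and S. Mehrotra. A branch-and-cut method for 0-1 mixed convex programming. *Math. Program.* 86, 1999.
- M. Tawarmalani and N. Sahinidis. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*. Kluwer, 2002.
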